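# Polynomial Classifiers on Dyadic Cells: The Computational Cost of Minimax Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Bayes decision boundary in $\mathbf R^d$ has smoothness $\gamma$ and the label noise is bounded away from $1/2$, the minimax rate of convergence to the Bayes error is $n^{-\gamma/(\gamma+d-1)}$. This rate approaches $1/n$ as $\gamma$ grows, but obtaining it by exhaustive search over piecewise polynomial classifiers takes time $n^{\Theta(\gamma^{d-1})}$. In this paper, we determine the order of the exponent that is really needed. We construct a rule that comes within a factor $n^\epsilon$ of the minimax rate, for any $\epsilon>0$ and any bounded input density, in time $n^{O(\gamma^{d-2})}$. We also show that for $d\ge3$, every statistical query rule with this performance needs $n^{\Omega(\gamma^{d-2})}$ queries, even for uniform inputs and a constant noise rate. Thus one polynomial time bound serves all degrees of smoothness in the plane, while in higher dimensions no such bound exists for statistical query rules. The upper bound rests on a geometric theorem about sets that no polynomial can cross simultaneously.

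## 1 Introduction

Consider a random pair $(X,Y)\in[0,1]^d\times\{0,1\}$ with regression function $\eta(x)=\mathbf P\{Y=1|X=x\}$. A classifier $\phi$ has error probability $L(\phi)=\mathbf P\{\phi(X)\ne Y\}$. The minimum $L^*$ is attained by the Bayes classifier $\phi^*$, which thresholds $\eta$ at $1/2$. A discrimination rule produces a classifier $\phi_n$ from $n$ independent copies of $(X,Y)$. We judge it by its excess error $\mathbf E\{L(\phi_n)\}-L^*$ and by its running time.

Scott and Nowak [1] showed that dyadic classification trees do well on both counts. Their assumptions are a bounded marginal density and a regular Bayes decision boundary, with no smoothness required of $\eta$. The resulting rates are slow when $d$ is large. They therefore proposed fitting polynomial classifiers in the dyadic cells, and predicted rates approaching $1/n$, up to a logarithm, as the boundary becomes smoother. Since empirical risk minimization over polynomials is expensive, they suggested that a cheaper fit, such as a support vector machine, might be enough.

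The statistical side of this proposal is understood. Rates faster than $n^{-1/2}$ require a noise condition. When $\eta$ is bounded away from $1/2$, a boundary of smoothness $\gamma$ has minimax rate $n^{-\gamma/(\gamma+d-1)}$ [2, 3].

In this paper, we treat the computational side. A polynomial approximation to the boundary has order $\gamma^{d-1}$ coefficients, so exhaustive fitting costs $n^{\Theta(\gamma^{d-1})}$. A successful convex surrogate would have an exponent that does not depend on $\gamma$. We show that for fixed $d$ and large $\gamma$ the cost is

$$n^{\Theta(\gamma^{d-2})}.$$

The upper bound is the running time of an algorithm. The lower bound holds in the statistical query model, in which that algorithm can also be run. In the same sense, the rate $n^{-1+\delta}$ for arbitrarily smooth boundaries costs $n^{\Theta(\delta^{-(d-2)})}$.

The exponent $d-2$ has a simple explanation. Regard the boundary as a graph over $d-1$ horizontal coordinates. Once we know where a classifier's mistakes lie horizontally, a cutting plane method can find them vertically. The difficult case is when their horizontal positions concentrate near a hypersurface, which has dimension $d-2$.

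The rest of the paper is arranged as follows. Section 2 defines the distributions and the query model, and Section 3 reviews semialgebraic sets. Section 4 proves the geometric theorem, which Section 5 uses to build the rule. Section 6 presents the upper and lower bounds. Sections 7 and 8 discuss previous and future work, and Section 9 concludes.

## 2 Smooth Boundaries and Statistical Queries

Let $d\ge2$, put $m=d-1$, and write $x=(u,v)\in[0,1]^m\times[0,1]$. For $\gamma>0$, let $\Sigma(\gamma,C_2)$ be the set of functions $g:[0,1]^m\to\mathbf R$ whose partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $C_2$, and whose derivatives of the last order are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $C_2$.

**Definition 1.** *Let $C_1,C_2\ge1$ and $0<\theta<1$ be fixed. The class $\mathcal F(\gamma)$ consists of the distributions satisfying the following conditions.*

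**A1 (Bounded marginal):** *$X$ has a density bounded by $C_1$.*

**A2 (Regularity):** *$\phi^*(u,v)=I(v>g(u))$ for some $g\in\Sigma(\gamma,C_2)$.*

**A3 (Bounded noise):** *$|2\eta(X)-1|\ge\theta$ with probability one.*

A3 is known as Massart's condition. The density may vanish on an arbitrary set, and $\eta$ need not be continuous anywhere.

Our lower bounds apply to rules that use the data through averages [4, 5].

**Definition 2.** *A* statistical query (SQ) rule *with sample size $n$ submits bounded functions $\chi(x,y)$ to an oracle. Each answer differs from $\mathbf E\{\chi(X,Y)\}$ by at most $\sqrt{\mathrm{Var}\{\chi(X,Y)\}/n}$. The rule may be adaptive and randomized, and may output any classifier. Its excess error is measured under the least favorable valid oracle.*

The tolerance is the standard deviation of an average over $n$ samples, so this oracle is at least as accurate as the oracle VSTAT$(n)$ of [5]. Computation between queries is free. Gradient and cutting plane methods for convex surrogate losses have natural implementations in this model.

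Throughout, $C$ and $c$ denote positive constants that may depend on fixed parameters, but not on $n$ or on the particular distribution.

## 3 Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. A *semialgebraic family* is the collection of fibers $W_a=\{y:(a,y)\in W\}$ of one semialgebraic set $W$. We use the following standard facts [6, 7].

**S1.** Sets defined from semialgebraic families by a fixed first-order formula form a semialgebraic family. A semialgebraic map has a semialgebraic right inverse on its image.

**S2.** The boundary of a semialgebraic subset of $\mathbf R^m$ has dimension at most $m-1$. The members of a family have a uniformly bounded number of isolated points.

**S3.** Given $N$ members of a family of subsets of $\mathbf R^D$, the points of $\mathbf R^D$ have at most $CN^D$ distinct membership patterns. Every family has finite VC dimension.

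As is usual in computational geometry, we charge unit time for arithmetic, comparisons, random indices, and roots of polynomials of bounded degree. Membership in a member of a fixed family can then be tested, and a fixed semialgebraic map evaluated, in constant time.

We also need the parametrization theorem of Yomdin and Gromov [8, 9], in the uniform version of Pila and Wilkie [10, Section 5].

**Theorem 1.** *Let $r\ge1$ be an integer and let $(W_a)$ be a semialgebraic family of subsets of $(0,1)^m$. There is an $N$ such that every nonempty $W_a$ is the union of the images of $N$ maps $(0,1)^{\dim W_a}\to(0,1)^m$ of class $C^r$, all of whose partial derivatives of order at most $r$ are bounded by $1$. These maps are semialgebraic jointly in $a$ and their argument.*

## 4 Sets That Polynomials Rarely Cross

We say that a function $F$ *crosses* a set $V$ if $V$ contains a point where $F>0$ and a point where $F\le0$. Given an unknown measure $\nu$ of total mass $|\nu|$, we seek many sets of substantial mass such that no polynomial crosses more than a few of them. The next result supplies a list of candidates that does not depend on $\nu$. The exponent in the length of the list is independent of both the degree of the polynomials and the number of sets.

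**Theorem 2.** *Fix integers $j\ge1$, $r\ge2d(d+1)$ and $R\ge1$. Put $D=\binom{j+m}{m}$ and $R_0=r(mD+1)$. For $n$ sufficiently large, there is a list $\mathcal V_n$ of at most*

$$n^{3d(d+1)r^{d-2}}$$

*tuples $(V_1,\dots,V_R)$ of subsets of $(0,1)^m$ with the following property. If a nonzero finite measure $\nu$ on $(0,1)^m$ has density at most $Z|\nu|$, where $1\le Z\le n$, then some tuple in the list satisfies*

*(a) $\nu(V_i)\ge n^{-1/R}Z^{-2d(d+1)/r}|\nu|$ for every $i$;*

*(b) every polynomial of degree at most $j$ crosses $V_i$ for fewer than $R_0$ indices $i$.*

*All the sets belong to a semialgebraic family that does not depend on $n$. Each tuple, together with a point in each of its sets, can be generated in constant time.*

*Proof:* Put $M=\lfloor n^{1/(dR)}\rfloor$, and partition $(0,1)^m$ into $M^m$ cubes of side $1/M$. Since $M\to\infty$, any fixed positive power of $M$ eventually exceeds any constant.

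*Step 1: Zooms.* Consider polynomial maps $H:[-1,1]^{m-1}\to\mathbf R^m$ of degree less than $r$ whose coefficients are multiples of $1/M$ in $[-1,1]$. When $m=1$, such a map is a single point. Define the slab

$$S_H=\{y\in(0,1)^m:\ \mathrm{dist}(y,\mathrm{image}\,H)<K_0/M\},$$

where $K_0=K_0(r,m)$ is a sufficiently large constant. The maps $H$ are uniformly Lipschitz, so $S_H$ has volume at most $C/M$.

The slabs are open and belong to one semialgebraic family. By Theorem 1, each nonempty slab is the union of the images of at most $C$ maps $\psi:(0,1)^m\to(0,1)^m$ with first and second derivatives bounded by $1$. We call these maps *zooms*. Since $H$ has at most $mr^{m-1}$ coefficients, the number of zooms is at most

$$C(2M+1)^{mr^{m-1}}\le M^{dr^{d-2}}. \tag{1}$$

Every zoom contracts volume. Indeed, a point where the Jacobian $\det\psi'$ is nonzero is isolated in its fiber. By S2 and the area formula, $\int|\det\psi'|\le C/M$. The function $|\det\psi'|$ is bounded and Lipschitz, so if it takes the value $s$, its integral is at least $cs^{m+1}$. Hence

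$$\sup|\det\psi'|\le CM^{-1/d}\le M^{-1/(d+1)}. \tag{2}$$

*Step 2: The list.* Let $\Psi$ range over all compositions of $k\ge0$ zooms with $M^k\le n^{2(d+1)}$. The list consists of all tuples $(\Psi(B_1),\dots,\Psi(B_R))$, where the $B_i$ are cubes of the partition. Since $k$ is bounded independently of $n$, these sets lie in one semialgebraic family. The image of the center of $B_i$ is a point of the $i$th set. By (1) and $M^{mR}\le n$, the list has at most $Cn^{1+2d(d+1)r^{d-2}}$ entries, which is within the stated bound.

*Step 3: Choosing $\Psi$.* Given $\nu$, we construct compositions $\Psi_k$ of $k$ zooms and measures $\nu_k$ on $(0,1)^m$ such that

$$\nu_k\circ\Psi_k^{-1}\le\nu,\qquad |\nu_k|\ge M^{-kd/r}|\nu|. \tag{3}$$

We start with the identity and $\nu_0=\nu$. By (2), the image of $\Psi_k$ has volume at most $M^{-k/(d+1)}$, so (3) implies $M^{-kd/r}\le ZM^{-k/(d+1)}$. As $d/r\le1/(2(d+1))$, this gives

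$$M^k\le Z^{2(d+1)}. \tag{4}$$

Thus $\Psi_k$ is always one of the maps of Step 2.

For a polynomial $F$ of degree at most $j$, let $U_F$ be the union of the cubes $B$ such that $F$ crosses $\Psi_k(B)$. We stop if

$$\nu_k(U_F)<M^{-1/r}|\nu_k|\quad\text{for every }F. \tag{5}$$

Otherwise, choose $F$ violating (5). Each cube in $U_F$ meets the boundary, relative to $(0,1)^m$, of the set $\{F\circ\Psi_k>0\}$. By S1 and S2, this boundary has dimension at most $m-1$ and belongs to a fixed family. By Theorem 1, it is covered by at most $C$ maps on $(0,1)^{m-1}$ with derivatives up to order $r$ bounded by $1$. (Add dummy variables if the dimension is smaller.)

Split the domain of each map into $\lceil M^{1/r}\rceil^{m-1}$ equal cubes, and rescale each cube to $[-1,1]^{m-1}$. On it, replace the map by its Taylor polynomial of degree $r-1$ at the center, with coefficients rounded to multiples of $1/M$. The coefficients lie in $[-1,1]$, and the error is at most $C(r,m)/M$. If $K_0\ge C(r,m)+2\sqrt m$, it follows that $U_F$ is covered by $CM^{(m-1)/r}$ slabs, and hence by the images of $CM^{(m-1)/r}$ zooms.

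The image of one such zoom $\psi$ has $\nu_k$-mass at least $cM^{-m/r}|\nu_k|\ge M^{-d/r}|\nu_k|$. Put $\Psi_{k+1}=\Psi_k\circ\psi$. Obtain $\nu_{k+1}$ by restricting $\nu_k$ to the image of $\psi$ and transporting it by a right inverse of $\psi$. Then (3) holds for $k+1$. By (4), the construction must stop.

*Step 4: Choosing the cubes.* At the final $k$, draw $B_1,\dots,B_R$ independently, with probabilities proportional to their $\nu_k$-masses. Except with probability $R/M$, they all have mass at least $M^{-d}|\nu_k|$. In that case (3), (4) and $M^d\le n^{1/R}$ give (a) for $V_i=\Psi_k(B_i)$.

For each cube $B$, the coefficient vectors of the polynomials crossing $\Psi_k(B)$ form a member of a fixed family of subsets of $\mathbf R^D$. By S3, there are at most $CM^{mD}$ distinct sets $U_F$. By (5), the probability that one of them contains $R_0$ of the draws is at most

$$CM^{mD}\,2^R\,M^{-R_0/r}=C2^R/M.$$

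For large $n$, some outcome therefore satisfies both (a) and (b). $\square$

## 5 Repairing a Classifier

Our rule starts from a constant classifier and repeatedly flips its labels on sets where doing so lowers the error. Given $\gamma>0$ and $0<\epsilon\le1$, put

$$\sigma=\epsilon/6,\qquad j=\lceil\gamma\rceil,\qquad r=4d(d+1)j,\qquad R=\max\{28(D+1)^2R_0,\lceil1/\sigma\rceil\},$$

with $D$ and $R_0$ as in Theorem 2.

### 5.1 Searching in One Cell

Let $\phi$ be the current classifier and let $A\subset[0,1]^m$ be a dyadic cube. We use horizontal coordinates in which $A$ is the unit cube, and identify polynomials of degree at most $j$ with their coefficient vectors in $\mathbf R^D$. For $V\subset A$ and a polynomial $q$, define

$$E(V,q)=\{x:\ u\in V,\ \phi(x)=1,\ v<q(u)\}.$$

For such a set $E$, write

$$\pi(E)=\mathbf P\{X\in E\},\qquad \Gamma(E)=\mathbf P\{X\in E,Y=0\}-\mathbf P\{X\in E,Y=1\}.$$

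Flipping the labels on $E$ lowers $L(\phi)$ by exactly $\Gamma(E)$. Let $\mu>0$, and suppose we have estimates satisfying

$$|\hat\pi(E)-\pi(E)|,\ |\hat\Gamma(E)-\Gamma(E)|\ \le\ \frac{\theta}{20}\,(\pi(E)+\mu) \tag{6}$$

for all the sets under consideration.

A *search* takes as input $\mu$ and a tuple $(V_1,\dots,V_R)$ with points $u_i\in V_i$. It maintains an ellipsoid in $\mathbf R^D$, initially the ball of radius $n$ about the origin. It repeats the following at most $T=\lceil6(D+1)^2\log n\rceil$ times.

1. Let $q$ be the center of the ellipsoid. Choose $i$ uniformly at random and put $E=E(V_i,q)$.
2. If $\hat\pi(E)<\mu/2$, declare $q$ *low* and keep the half ellipsoid $\{q':q'(u_i)\ge q(u_i)\}$.
3. If $\hat\pi(E)\ge\mu/2$ and $\hat\Gamma(E)<\theta\hat\pi(E)/2$, declare $q$ *high* and keep the half ellipsoid $\{q':q'(u_i)\le q(u_i)\}$.
4. In the remaining case, stop and return $E$.

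After each cut, the half ellipsoid is replaced by its smallest enclosing ellipsoid. This takes constant time and multiplies the volume of the ellipsoid by at most $e^{-1/(2(D+1))}$ [11].

**Lemma 1.** *Assume (6) and $n\ge D$. Any set returned by a search has $\Gamma(E)\ge\theta\mu/15$. Suppose in addition that the tuple satisfies (b) of Theorem 2, and that some polynomial $q^*$ of coefficient norm at most $n/2$ satisfies*

$$q^*+1/n\le g\ \text{ on }A,\qquad \pi\big(E(V_i,q^*-1/n)\big)\ge\mu\ \text{ for every }i.$$

*Then the search returns a set with probability at least $1/n$.*

*Proof:* If $\hat\pi(E)\ge\mu/2$, then (6) gives $\pi(E)\ge\mu/3$, so both estimation errors are at most $\theta\pi(E)/5$. A returned set therefore has

$$\Gamma(E)\ge\frac\theta2\cdot\frac45\pi(E)-\frac\theta5\pi(E)\ge\frac{\theta\mu}{15}.$$

For the second claim we make two observations. First, if $q\ge q^*-1/n$ throughout $V_i$, then $\pi(E)\ge\mu$, so $q$ is not declared low. Second, if $q\le q^*+1/n$ throughout $V_i$, then $E$ lies below the Bayes decision boundary, and $\Gamma(E)\ge\theta\pi(E)$ by A3. If also $\hat\pi(E)\ge\mu/2$, this gives $\hat\Gamma(E)\ge4\theta\pi(E)/5\ge\theta\hat\pi(E)/2$. Thus $q$ is not declared high.

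Call a step *clean* if neither $q-q^*-1/n$ nor $q^*-1/n-q$ crosses $V_i$. In a clean step, a declaration of low implies that $q<q^*-1/n$ somewhere on $V_i$, and hence everywhere on $V_i$. Likewise, a declaration of high implies that $q>q^*+1/n$ on $V_i$. In both cases the cut keeps the ball of radius $1/(nD)$ about $q^*$, whose members differ from $q^*$ by at most $1/n$ on $A$.

After $T$ clean cuts, the ellipsoid would contain this ball while having smaller volume. A search whose steps are all clean must therefore return a set. By (b), each step is clean with conditional probability at least $1-2R_0/R$. Finally, $(1-2R_0/R)^T\ge e^{-4R_0T/R}\ge1/n$. $\square$

Reversing the $v$ axis and exchanging the labels gives a *mirrored search*, which looks for points above the boundary that are labelled $0$.

### 5.2 The Discrimination Rule

Let $\ell=2^{-J}$ satisfy $n^{-1/(\gamma+m)}\le\ell<2n^{-1/(\gamma+m)}$. For each side length $h\in\{1,1/2,\dots,\ell\}$, define

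$$\Lambda_h=(h/\ell)^{1/2},\qquad \mu_h=\Lambda_h\,n^{-1+4\sigma},$$

and put $\Lambda=\sum_h\Lambda_h$. Starting from $\phi\equiv1$, the rule performs $S=\lceil\Lambda n^{2\sigma}\rceil$ rounds, each as follows.

1. Choose $h$ with probability $\Lambda_h/\Lambda$. Take $\lceil n^{1-3\sigma}/\Lambda_h\rceil$ unused samples, and let $\hat\pi$ and $\hat\Gamma$ be empirical averages over them.
2. In every dyadic cube $A$ of side $h$, for every power of two $\mu\in[\mu_h,1]$ and every tuple in $\mathcal V_n$, run $n^2$ independent searches and $n^2$ mirrored searches.
3. In each cube where some search returned a set, take a set returned with the largest $\mu$, and flip the labels of $\phi$ on it.

If the samples run out, the rule stops early. The final classifier is denoted $\phi_n$.

## 6 The Cost of Convergence to the Bayes Error

### 6.1 Upper Bound

The next theorem is proved in Appendix A.

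**Theorem 3.** *Let $d\ge2$, $\gamma>0$ and $0<\epsilon\le1$. The rule of Section 5 satisfies*

$$\sup_{\mathcal F(\gamma)}\ \mathbf E\{L(\phi_n)\}-L^*\le Cn^{-\frac{\gamma}{\gamma+d-1}+\epsilon}$$

*and runs in time $O(n^b)$, where*

$$b=6+3d(d+1)\big(4d(d+1)\lceil\gamma\rceil\big)^{d-2}.$$

*The same error bound holds for an SQ rule making $O(n^b)$ queries.*

The exponent does not depend on $\epsilon$, and for $d=2$ it does not depend on $\gamma$ either. The implied constants depend on both and are very large. The theorem concerns the order of the exponent, and we do not claim that the rule is practical.

### 6.2 Lower Bounds

Theorems 4 and 5 are proved in Appendix B.

**Theorem 4.** *Let $d\ge3$ and $0<\delta\le1/12$. For $n$ sufficiently large, every SQ rule making at most*

$$n^{(6\delta)^{-(d-2)}/(8(d-2)!)}$$

*queries has excess error at least $n^{-1+\delta}$ for some distribution belonging to $\mathcal F(\gamma)$ for all $\gamma$. In this distribution $X$ is uniform, $g$ is a polynomial, and $|2\eta-1|\equiv\theta$.*

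Let $b^*(\gamma)$ be the infimum of all $b$ such that, for every $\epsilon>0$, some SQ rule with $O(n^b)$ queries has excess error $O(n^{-\gamma/(\gamma+d-1)+\epsilon})$ uniformly over $\mathcal F(\gamma)$.

**Corollary 1.** *For each $d\ge3$ there are constants $c_d,C_d>0$ such that*

$$c_d\,\gamma^{d-2}\le b^*(\gamma)\le C_d\,\gamma^{d-2}\qquad\text{for all }\gamma\ge23(d-1).$$

*For $d=2$, $b^*(\gamma)$ is bounded.*

*Proof:* The upper bounds come from Theorem 3. For the lower bound, apply Theorem 4 with $\delta=2m/(\gamma+m)$. Then $\delta\le\min\{1/12,2m/\gamma\}$, and $n^{-1+\delta}$ exceeds the minimax rate by the factor $n^{m/(\gamma+m)}$. $\square$

Theorem 3 with $\gamma=2m/\delta$ and $\epsilon=\delta/2$ attains the rate $n^{-1+\delta}$ in time $n^{O(\delta^{-(d-2)})}$. By Theorem 4, additional smoothness cannot reduce the order of this exponent for SQ rules.

This also bears on the use of support vector machines. Suppose that a surrogate loss is minimized in each of at most $n$ cells, with a number of queries whose exponent does not grow with the polynomial degree. For $d\ge3$, the rates of such rules cannot approach $1/n$.

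When the noise rate may vary with $x$, an obstruction already appears at degree two.

**Theorem 5.** *Let $d\ge3$. Every SQ rule making at most $Q\ge1$ queries has excess error at least $c(nQ)^{-3/(d+2)}$ for some distribution belonging to $\mathcal F(\gamma)$ for all $\gamma$, in which $X$ is uniform and $g$ is quadratic.*

Empirical risk minimization over quadratics has excess error $O(\log n/n)$ for these distributions [12]. With $n^b$ queries, however, the rate exponent is at most $3(b+1)/(d+2)$. Under a fixed polynomial query budget, an exponent of order $1/d$, as obtained in [1], is therefore unavoidable even in a parametric problem.

In both lower bounds the boundary grazes the edge of the support of $X$. This edge need not be a face of the cube. If $C_1\ge2$, the map $v\mapsto(1+v)/2$ gives examples with $g$ between $0$ and $1$. The lower bounds make no claim about densities that are bounded below in a neighborhood of the whole graph of $g$.

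## 7 Relations to Previous Work

The minimax theory for smooth boundaries is due to Mammen and Tsybakov [2, 3]. The optimal rules there, and later rules based on penalized series or neural networks [13, 14], are defined through nonconvex minimization. Scott and Nowak improved their trees to attain the minimax rate, up to a logarithm, for Lipschitz-like boundaries [15, 16]. In [15] they also analyzed trees with polynomial leaves, with rates approaching $n^{-1/2}$. Binev, Cohen, Dahmen and DeVore [17] place hyperplanes in the leaves, and set higher degrees aside because of the difficulty of implementation. For general linear classifiers in fixed dimension, empirical risk minimization is conditionally hard [18], but this does not restrict rules with arbitrary output. We know of no earlier bound of order $\gamma^{d-2}$, in either direction.

A polynomial boundary is a hyperplane in a feature space. Efficient algorithms for noisy halfspaces approach the Bayes error under a constant noise rate [19] or for well-spread marginals [20]. Under A3 and a general marginal, they guarantee an error close to the largest noise rate [21, 22]. Building a classifier region by region is an idea from [19, 21], and the use of tests on regions to drive a convex search appears in [22].

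In growing dimension, Diakonikolas and Kane [23] proved SQ hardness under A3 using polynomial features and moment matching. Theorem 5 adapts those ideas to fixed dimension. A gap between statistical and efficient sample sizes under constant noise was shown, also in growing dimension, in [24].

Several other ingredients have well-known sources. Repeated reparametrization comes from Yomdin's work on entropy [8], and low crossing numbers come from geometric range searching [25]. The hidden ridges of Appendix B are related to the filaments of Arias-Castro, Donoho and Huo [26]. Their analysis combines the reference distribution argument of [5] with the $TT^*$ method of Fourier restriction theory [27].

## 8 Future Work

The constants $c_d$ and $C_d$ are far apart, and we have not determined the exact exponent $b^*(\gamma)$. It would also be desirable to replace $n^\epsilon$ by a logarithmic factor, and to find a practical version of the planar rule.

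Lemma 1 uses A3 to turn probability mass into evidence about labels. Under Tsybakov's weaker noise conditions that step fails, and the order of the exponent remains to be determined. Finally, our lower bounds are confined to SQ rules. Extending them to all algorithms would presumably require a complexity assumption.

## 9 Conclusions

Polynomial classifiers on dyadic cells achieve rates approaching $1/n$ at a cost well below that of exhaustive empirical risk minimization. The expensive part of the problem is locating a classifier's mistakes horizontally, which requires searching over surfaces of dimension $d-2$. In the plane these surfaces are points, and one polynomial time bound covers every degree of smoothness. In higher dimensions the exponent grows like $\gamma^{d-2}$, and no statistical query rule can avoid this growth.

## A Proof of Theorem 3

We may assume that $n$ is large. Note that $\ell^{\gamma+m}\ge1/n$, $\Lambda_h\le n^{1/2}$ and $S\le n$.

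*Resources.* By the Chernoff bound, except with probability $O(1/n)$, each $h$ is chosen at most $3\Lambda_hn^{2\sigma}$ times. The rule then uses at most $6(J+1)n^{1-\sigma}\le n$ samples. At a cost of $O(1/n)$ in the error, we may therefore analyze it with an unlimited supply.

There are at most $n$ rounds and $n$ cubes per round. Each cube requires $O(n^2|\mathcal V_n|\log n)$ searches. Each search has $O(\log n)$ steps, and a step takes time $O(n)$ once $\phi$ has been evaluated at the samples. That evaluation takes time $O(n^3)$ per round, by checking all earlier flips. The total time is $O(n^6|\mathcal V_n|)=O(n^b)$.

*Accuracy.* Condition on the previous rounds and on $h$. Every tested set is the intersection of $\{\phi=1\}$ or $\{\phi=0\}$ with a member of a fixed semialgebraic family. By S3, these sets have bounded VC dimension. Let $n_h$ be the number of samples in the round. The relative Vapnik–Chervonenkis inequality [28, Section 5] shows that with probability at least $1-n^{-3}$, all estimation errors are at most

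$$C\left(\sqrt{\frac{\pi(E)\log n}{n_h}}+\frac{\log n}{n_h}\right).$$

Since $n_h\mu_h\ge n^\sigma$, this implies (6) for all $\mu\ge\mu_h$. In the SQ version, we query the indicators of $\{X\in E,Y=0\}$ and $\{X\in E,Y=1\}$. Each answer has error at most $\sqrt{\pi(E)/n}$, so (6) holds there too.

Sets flipped in different cubes are disjoint. By Lemma 1, a round in which (6) holds cannot increase the error.

*Progress.* Let $e=L(\phi)-L^*$ at the start of a round, and suppose $e\ge e^*:=n^{6\sigma}\ell^\gamma$. Choose a constant $K\ge1+C_2$ such that on every dyadic cube $A$ of side $h$, the function $g$ is within $Kh^\gamma$ of its Taylor polynomial $g_A$ of degree $j-1$.

The set $\{\phi\ne\phi^*\}$ has probability at least $e$. Its part with $|v-g(u)|\le4K\ell^\gamma$ has probability at most $C\ell^\gamma\le e/2$. The rest is divided among the $J+1$ layers

$$4Kh^\gamma<|v-g(u)|\le4K(2h)^\gamma,$$

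each of which has two sides. Put $e'=e/(8(J+1))$. On one side of one layer, the mistakes have probability at least $2e'$. By symmetry, assume that this side is below the boundary. Suppose that the round chooses the corresponding $h$.

For a cube $A$ of side $h$, let $\nu_A(V)$ be the probability of these mistakes with $u\in V\subset A$. Call $A$ *heavy* if $|\nu_A|\ge e'h^m$. The heavy cubes carry total mass at least $e'$. After a heavy cube is rescaled to the unit cube, A1 bounds the density of $\nu_A$ by

$$4C_1K(2h)^\gamma h^m\le(h/\ell)^\gamma|\nu_A|,$$

because $e'/\ell^\gamma\to\infty$. Apply Theorem 2 with $Z=(h/\ell)^\gamma\le n$. Our choice of $r$ gives $Z^{2d(d+1)/r}=Z^{1/(2j)}\le\Lambda_h$. We obtain a tuple satisfying (b) and

$$\nu_A(V_i)\ \ge\ \frac{n^{-\sigma}|\nu_A|}{\Lambda_h}\ \ge\ \frac{n^{-1+5\sigma}(h/\ell)^m}{8(J+1)\Lambda_h}\ \ge\ 2\mu_h .$$

The last step uses $(h/\ell)^m\ge\Lambda_h^2$. Let $\mu$ be the largest power of two not exceeding $n^{-\sigma}|\nu_A|/\Lambda_h$, so that $\mu\in[\mu_h,1]$.

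Take $q^*=g_A-2Kh^\gamma$, whose coefficients are bounded by a constant. Since $1/n\le Kh^\gamma$, on $A$ we have

$$g-4Kh^\gamma\le q^*-1/n<q^*+1/n\le g.$$

Thus $\pi(E(V_i,q^*-1/n))\ge\nu_A(V_i)\ge\mu$, and Lemma 1 applies. Except with probability $e^{-n}$, one of the $n^2$ searches with this tuple and this $\mu$ returns a set. The flip in $A$ then lowers the error by at least $\theta n^{-\sigma}|\nu_A|/(30\Lambda_h)$. Summing over heavy cubes, the round lowers the error by at least $\theta n^{-\sigma}e'/(30\Lambda_h)$.

The required $h$ is chosen with probability $\Lambda_h/\Lambda$. Writing $e_t$ for the excess error after $t$ rounds, we conclude that

$$\mathbf E\{e_{t+1}\}\le\mathbf E\{e_t\}-\rho\,(\mathbf E\{e_t\}-e^*)+O(n^{-3}),\qquad \rho=\frac{\theta n^{-\sigma}}{240(J+1)\Lambda}.$$

Outcomes with $e_t<e^*$ are covered because the error does not increase under (6). Iterating,

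$$\mathbf E\{e_S\}\le e^*+\exp(-\rho S)+O(n^{-2}).$$

Since $\rho S\ge cn^\sigma/\log n$ and $e^*\le Cn^{-\gamma/(\gamma+m)+\epsilon}$, the theorem follows. $\square$

## B Proofs of Theorems 4 and 5

Both proofs hide a thin ridge at the bottom of the cube. Put $k=d-2$ and write $u=(z,y)\in[0,1]^k\times[0,1]$. In this appendix $j\ge1$ is a degree to be chosen, and $N=\binom{j+k}{k}$.

Let $a$ be uniform on $[3/8,5/8]$, and independently let $\xi$ be uniform on $[-1/(8N),1/(8N)]^{N-1}$. For $0<t\le1/64$, define

$$G_\xi(z)=\sum_{1\le|\alpha|\le j}\xi_\alpha z^\alpha,\qquad \zeta(u)=y-a-G_\xi(z),\qquad g(u)=c_0\big(t^2-\zeta(u)^2\big).$$

Choose $c_0=c_0(j,d)\le1$ so small that $g$ and all its partial derivatives are bounded by $1/d$ on the cube. Then $g\in\Sigma(\gamma,1)$ for every $\gamma$. The ridge $\Omega=\{x\in[0,1]^d:v\le g(u)\}$ has volume $W=4c_0t^3/3$.

Let $X$ be uniform, and set $2\eta(x)-1=\beta+\Delta(x)$, where $\beta\in(0,1)$ is constant. Writing $s=v/(c_0t^2)$, we take $\Delta(x)=\omega_s(\zeta(u)/t)$ for $s\le1$, and $\Delta(x)=0$ otherwise. The profiles $\omega_s$ are specified below. They do not depend on $t$, are uniformly bounded, and are supported in a fixed interval. They will ensure that A2 and A3 hold, and that $|\beta+\Delta|$ is bounded by a constant less than $1$.

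Inner products and norms are with respect to Lebesgue measure. Expectations in the statements of the next three lemmas are over $(a,\xi)$.

**Lemma 2.** *Suppose $\mathbf E|\langle\chi,\Delta\rangle|^p\le B\|\chi\|_2^p$ for all $\chi\in L^2([0,1]^d)$. There is a constant $c_1>0$ such that if $Qn^{p/2}B\le c_1$, then every SQ rule with $Q$ queries has excess error at least $\theta W/2$ for some $(a,\xi)$.*

*Proof:* Fix the rule's random choices. Run it with exact answers from the reference distribution, in which $\Delta=0$. This determines at most $Q$ queries and a classifier $\phi_0$, none of which depends on $(a,\xi)$.

Write a query as $\chi_0(X)+(2Y-1)\chi_1(X)$. Its true mean differs from its reference mean by $\langle\chi_1,\Delta\rangle$. Its true variance is at least

$$\int\chi_1^2\,\big(1-(\beta+\Delta)^2\big)\ge c\|\chi_1\|_2^2.$$

By Markov's inequality, the reference answer is invalid with probability at most $Cn^{p/2}B$. Let the oracle give the reference answer whenever it is valid, and the true mean otherwise. If $c_1$ is small, the rule outputs $\phi_0$ with probability at least $3/4$.

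Let $U=\{\phi_0=0\}$, and let $W'$ be the smaller of $W$ and the volume of the symmetric difference of $U$ and $\Omega$. By A3, $L(\phi_0)-L^*\ge\theta W'$. If $U$ has volume at least $2W$, then $W'=W$. Otherwise, since each fixed point lies in $\Omega$ with probability at most $8t$, we have $\mathbf E\{W'\}\ge W-16tW\ge3W/4$.

As $W'\le W$, the rule's average excess error is at least $\theta(3W/4-W/4)$. Averaging over its random choices completes the proof. $\square$

Write $\mathrm e(\tau)=\exp(2\pi i\tau)$.

**Lemma 3.** *Let $p=2jN$, or let $p=2$ and $j=1$. For all $\lambda\ne0$ and $\chi\in L^2([0,1]^k)$,*

$$\mathbf E\left|\int\chi(z)\,\mathrm e(\lambda G_\xi(z))\,dz\right|^p\le C|\lambda|^{-(N-1)}\|\chi\|_2^p.$$

*Proof:* Define $\mathcal T\chi(\xi)=\int\chi\,\mathrm e(G_\xi)$ for $\xi\in\mathbf R^{N-1}$. The random vector $\xi$ has bounded density. After the change of variables $\xi\mapsto\lambda\xi$, it suffices to show that $\mathcal T:L^2\to L^p(\mathbf R^{N-1})$ is bounded. For $j=1$ and $p=2$, this is Plancherel's theorem.

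In general, $\mathcal T\mathcal T^*$ is convolution with $\mathcal T1$. The van der Corput estimate for polynomial phases [29, Section 2] states that $|\mathcal T1(\xi)|\le C(1+|\xi|)^{-1/j}$. Thus $\mathcal T1\in L^{jN}=L^{p/2}$. By Young's inequality, $\mathcal T\mathcal T^*$ is bounded from $L^{p'}$ to $L^p$, where $p'$ is the conjugate exponent. This is equivalent to the required bound. $\square$

**Lemma 4.** *Let $p$ be as in Lemma 3. Suppose $\int\omega_s(\tau)\tau^i\,d\tau=0$ for all $s$ and all $0\le i<K$, where $K\ge0$ is an integer with $N/p<K+1/2$. Then*

$$\mathbf E|\langle\chi,\Delta\rangle|^p\le Ct^{3p/2+N}\|\chi\|_2^p.$$

*Proof:* Fix $v\le c_0t^2$. Extend $\chi$ by zero, and let $\hat\chi$ be its Fourier transform in $y$. By Parseval's identity,

$$I_v:=\int\chi(u,v)\,\omega_s(\zeta(u)/t)\,du=\int t\,\hat\omega_s(t\lambda)\,\mathrm e(-\lambda a)\,F_\xi(\lambda)\,d\lambda,$$

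where $F_\xi(\lambda)=\int\hat\chi(z,-\lambda,v)\,\mathrm e(-\lambda G_\xi(z))\,dz$.

Put $\kappa=(N-1)/p$ and $1/w=1/2-1/p$. We apply the Hausdorff–Young inequality in $a$, then Minkowski's inequality with Lemma 3, and then Hölder's inequality in $\lambda$:

$$
\begin{aligned}
(\mathbf E|I_v|^p)^{1/p}
&\le C\left(\mathbf E\,\big\|t\hat\omega_s(t\lambda)F_\xi(\lambda)\big\|_{p'}^p\right)^{1/p}\\
&\le C\,\Big\|\,t\hat\omega_s(t\lambda)\,|\lambda|^{-\kappa}\,\|\hat\chi(\cdot,-\lambda,v)\|_2\Big\|_{p'}\\
&\le C\,t^{1+\kappa-1/w}\,\big\|\hat\omega_s(\lambda)|\lambda|^{-\kappa}\big\|_w\,\|\chi(\cdot,v)\|_2 .
\end{aligned}
$$

The $L^w$ norm is bounded uniformly in $s$. Near zero, this follows from $|\hat\omega_s(\lambda)|\le C|\lambda|^K$ and $\kappa-K<1/w$. Away from zero, it follows because $\hat\omega_s$ is bounded in both $L^2$ and $L^\infty$.

The exponent of $t$ equals $1/2+N/p$. Integrating over $0\le v\le c_0t^2$, with the Minkowski and Cauchy–Schwarz inequalities, contributes one more factor of $t$. $\square$

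*Proof of Theorem 4:* Take $\beta=\theta$ and $\omega_s(\tau)=-2\theta\,I(\tau^2\le1-s)$. Then $2\eta-1$ equals $-\theta$ on $\Omega$ and $\theta$ elsewhere. Let $j=\lfloor1/(6\delta)\rfloor\ge2$ and $p=2jN$. Since $N/p=1/(2j)<1/2$, Lemma 4 applies with $K=0$, and we may take $B=Ct^{3p/2+N}$ in Lemma 2.

Choose $t$ so that $\theta W/2=n^{-1+\delta}$. Then

$$n^{p/2}B=C(nt^3)^{jN}t^N\le Cn^{N(j\delta-(1-\delta)/3)}\le Cn^{-5N/36}.$$

Also $N\ge(j+1)^k/k!\ge(6\delta)^{-k}/k!$, so the rule makes $Q\le n^{N/8}$ queries. Hence $Qn^{p/2}B\to0$, and Lemma 2 gives the result. $\square$

*Proof of Theorem 5:* Take $j=1$, so that $g$ is quadratic and $N=d-1$. Let $p=2$, $K=d$ and $\beta=(1+\theta)/2$. Choose bounded functions $f_0,\dots,f_{K-1}$ supported on $[1,2]$ such that, for $0\le i,i'<K$, the integral $\int f_i(\tau)\tau^{i'}d\tau$ equals $1$ when $i=i'$ and $0$ otherwise. For a constant $A>1$, put

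$$\omega_s(\tau)=-2\beta\,I(\tau^2\le1-s)+2\beta\sum_{i<K}A^{-i-1}f_i(\tau/A)\int_{y^2\le1-s}y^i\,dy .$$

The first $K$ moments of $\omega_s$ vanish. The correction term is supported on $[A,2A]$, and its magnitude is at most $(1-\theta)/4$ when $A$ is large. Thus $2\eta-1=-\beta$ on $\Omega$, and $\theta\le2\eta-1\le(3+\theta)/4$ elsewhere.

Lemma 4 gives $B=Ct^{d+2}$. For $t=c(nQ)^{-1/(d+2)}$ with $c$ small, Lemma 2 shows that the excess error is at least $\theta W/2$, which is a constant multiple of $(nQ)^{-3/(d+2)}$. $\square$
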